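\documentclass[conference,10pt]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}

\newcommand{\independent}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pa}[1]{\mathrm{Pa}_{#1}}
\newcommand{\NonDes}[1]{\mathrm{NonDes}_{#1}}
\newcommand{\an}[1]{\mathrm{an}(#1)}

\begin{document}

\title{A Short Proof of the Independence Properties of Bayesian Uncertainty Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Talak, Karaman, and Modiano: for uncertainty variables on a directed acyclic graph, factorization, local independence, and global independence are equivalent. The difficult implication reduces to one observation about the boundary of the set of nodes reachable by unblocked paths. That observation is proved by adding a single edge to a path, and the realization that witnesses independence can then be written down directly. The proof uses no marginalization, no auxiliary graph, and no independence axioms, and it never joins or reroutes paths. It also bypasses a lemma of the original proof that is false as stated.
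\end{abstract}

\section{Introduction}
\label{sec:intro}

A graphical model is useful because conditional independence can be read from its graph. For Bayesian networks, the rule for doing so is d-separation, whose validity was established by Verma and Pearl~\cite{VP}.

Talak, Karaman, and Modiano~\cite{TKM} proposed a framework for estimation in which an unknown quantity is described only by the set of its possible values. They call such quantities uncertainty variables, and the associated graphical model a Bayesian uncertainty network. Their main theorem~\cite[Theorem~4]{TKM} characterizes these networks both by local independence and by d-separation.

Almost all the work in such a theorem lies in showing that d-separation implies independence. The usual proofs either translate d-separation into another criterion or combine two unblocked paths into one. Both steps need care, because the resulting path may cross itself or acquire a node that blocks it. Can both steps be avoided? We show that they can.

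\subsection{Contribution}
Suppose that $C$ d-separates $A$ and $B$, and that two realizations $x$ and $y$ agree on $C$. Independence asks for a realization that agrees with $x$ on $A\cup C$ and with $y$ on $B$.

Let $S$ be the set of nodes reachable from $A$ by unblocked paths, and let $F$ consist of the nodes of $S$ that are neither in $A\cup C$ nor ancestors of it. We copy $x$ on $S\setminus F$, copy $y$ outside $S$, and fill in $F$ with any permitted values. This works because every edge between $S$ and its complement starts in $C$ or points into $F$. That statement, Lemma~\ref{lem:boundary}, is our only lemma, and its proof takes a few lines.

We obtain the full theorem, for arbitrary domains and for d-separation as defined by blocked paths. Our contribution is the proof of Lemma~\ref{lem:boundary} and its direct use. The other two implications are the standard arguments, written out for sets.

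\subsection{Related Works}
Independence of uncertainty variables is also known as embedded multivalued dependency~\cite{Fagin}, variation independence~\cite{Dawid}, and unrelatedness~\cite{Nair}. It obeys the semi-graphoid axioms, so the proof in~\cite{VP} applies to it. That proof removes the last node of the graph and treats four cases, one of them by symmetry. When the removed node is in the conditioning set, it joins two unblocked paths.

Lauritzen et al.~\cite{LDLL} restrict to the ancestors of $A\cup B\cup C$, form the moral graph, and show that separation there is equivalent to d-separation. One can replace moralization by deleting the edges out of $C$~\cite{Darwiche}. Fritz and Klingler~\cite{FK} use a criterion of this kind in a categorical proof that covers finite possibilistic networks. Related criteria have been given in terms of topology~\cite{DCH}, proof-nets~\cite{DEEF}, and deterministic functions~\cite{ZLBJC}. Independence follows quickly from a disconnection criterion, but one must still deduce that criterion from d-separation. This is commonly done by rerouting a path at its converging nodes.

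The closest argument is the one in Zhang's lecture notes~\cite{Zhang}, worked out in~\cite[Ch.~7]{CHKSV}. It marginalizes to an ancestral set, treats the case in which $A$, $B$, and $C$ cover that set, and reduces to this case by enlarging $A$ to all the nodes d-connected to it. The reduction concatenates two paths. The proof in~\cite{TKM} has a similar outline, with a gap that we describe in Section~\ref{sec:example}.

We take the idea of using the reachable set from these proofs. Geiger, Verma, and Pearl~\cite{GVP} compute this set, and we use their description of unblocked paths by the tails of edges. Our three classes of nodes also parallel the markings of Shachter's Bayes-ball algorithm~\cite{Shachter}. Both of these papers take the validity of d-separation as given.

Compared with the earlier proofs, ours has no second separation criterion to justify, no marginal to compute, and no induction on graphs. It also needs no lemma for removing loops from a concatenation of paths, such as~\cite[Lemma~1]{GVP}. A path inside $S$ that is extended to a node outside $S$ cannot repeat a node. We know of no earlier proof that dispenses with all of these steps.

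\subsection{Notations}
Throughout, $G=(V,E)$ is a directed acyclic graph (DAG) on $V=\{1,\ldots,n\}$, numbered so that parents precede their children. An edge $p\to v$ has \emph{tail} $p$ and \emph{head} $v$. The parents of $i$ form the set $\pa{i}$. The set $\NonDes{i}$ contains all nodes other than $i$, its parents, and its descendants. For $M\subset V$, the set $\an{M}$ consists of $M$ and all its ancestors. We write $x_M$ for the restriction of a tuple $x$ to $M$, and $1{:}i$ for $\{1,\ldots,i\}$.

\subsection{Organization}
Section~\ref{sec:indep} recalls uncertainty variables and their independence. Section~\ref{sec:nets} defines the networks and states the theorem, and Section~\ref{sec:conc} concludes. The lemma and the two implications that involve factorization are proved in the appendix.

\section{Uncertainty Variables and Independence}
\label{sec:indep}
The notions in this section and the next are those of~\cite{TKM}. A collection $X_V$ of uncertainty variables is specified by arbitrary domains $D_i$ and a nonempty \emph{joint uncertainty set} $U\subset D_1\times\cdots\times D_n$. The elements of $U$ are its \emph{realizations}. The marginal uncertainty sets and conditional uncertainty maps are
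\begin{align*}
U_A&=\{x_A \mid x\in U\},\\
P_{A|C}(c)&=\{x_A \mid x\in U,\ x_C=c\},\qquad c\in U_C.
\end{align*}
The values of $P_{A|C}$ outside $U_C$ may be chosen freely. A map is \emph{always definite} if none of its values is empty.

\begin{framed}
\begin{definition}
For disjoint $A,B,C\subset V$, the relation $X_A\independent X_B\mid X_C$ means that
\[
P_{A\cup B|C}(c)=P_{A|C}(c)\times P_{B|C}(c)\quad\forall\, c\in U_C.
\]
\end{definition}
\end{framed}

The left side is always contained in the right side. Hence $X_A\independent X_B\mid X_C$ holds exactly when, for all $x,y\in U$ with $x_C=y_C$,
\begin{equation}
\label{eq:exchange}
\exists\, z\in U:\quad z_{A\cup C}=x_{A\cup C}\ \text{ and }\ z_B=y_B.
\end{equation}
We use independence only in this form.

\section{Bayesian Uncertainty Networks}
\label{sec:nets}
A network describes its realizations by one constraint for each node.

\begin{framed}
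\begin{definition}
The pair $(X_V,G)$ is a \emph{Bayesian uncertainty network} if there are conditional uncertainty maps $P_i$, of $X_i$ given $X_{\pa{i}}$, such that
\begin{equation}
\label{eq:factor}
U=\{x \mid x_i\in P_i(x_{\pa{i}})\ \ \forall\, i\in V\}.
\end{equation}
For a node without parents, $P_i$ is the set $U_{\{i\}}$.
\end{definition}
\end{framed}

Equation~\eqref{eq:factor} is the iterated $\otimes$-product of~\cite{TKM} written out. It does not depend on the numbering of the nodes.

\subsection{Conditional Independence Properties}
A \emph{path} is a sequence of one or more distinct nodes in which consecutive nodes are joined by an edge, in either direction.\footnote{The theorem also holds if paths may repeat nodes. Allowing repetition cannot create d-separations, so $(1)\Rightarrow(3)$ remains true, and our proof of $(3)\Rightarrow(2)$ does not use distinctness.} An interior node is \emph{converging} if both its edges on the path point to it.

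\begin{framed}
\begin{definition}
Given $C\subset V$, a path is \emph{open} if

\noindent (a)~none of its edges has its tail in $C$, and

\noindent (b)~all its converging nodes lie in $\an{C}$.

\noindent For disjoint $A,B,C\subset V$, the set $C$ \emph{d-separates} $A$ and $B$ if no open path leads from $A$ to $B$.
\end{definition}
\end{framed}

An interior node is serial or diverging precisely when it is the tail of an edge of the path. A path with both ends outside $C$ is therefore open precisely when it is not blocked in the sense of~\cite{TKM}, so this is the same notion of d-separation.

\begin{framed}
\begin{theorem}[{\cite[Theorem~4]{TKM}}]
\label{thm:main}
For any DAG $G$ and uncertainty variables $X_V$, each of these conditions implies the other two.

\noindent (1)~\emph{Factorization:} $(X_V,G)$ is a Bayesian uncertainty network with always definite maps $P_i$.

\noindent (2)~\emph{Local independence:} $X_i\independent X_{\NonDes{i}}\mid X_{\pa{i}}$ for all $i\in V$.

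\noindent (3)~\emph{Global independence:} $X_A\independent X_B\mid X_C$ whenever $C$ d-separates $A$ and $B$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
For $(3)\Rightarrow(2)$, take $C=\pa{i}$ and an open path from $i$ to another node. By (a), its first edge points away from $i$. If it had a converging node, the first one would be a descendant of $i$ lying in $\an{\pa{i}}$, which would give a directed cycle. So the path is directed and ends at a descendant of $i$. Thus $\pa{i}$ d-separates $\{i\}$ and $\NonDes{i}$, and (3) gives (2).

Appendix~\ref{app:13} proves $(1)\Rightarrow(3)$, and Appendix~\ref{app:21} proves $(2)\Rightarrow(1)$.
\end{IEEEproof}

\subsection{Relation with the Original Proof}
\label{sec:example}
The proof in~\cite[Appendix~C]{TKM} lets $\bar A$ be the set of nodes not d-separated from $A$, and puts $\bar B=V\setminus(\bar A\cup C)$. Lemma~8 there asserts that $C$ d-separates $\bar A$ and $\bar B$. This fails for the graph
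\[
a\to j\leftarrow b,\qquad A=\{a\},\quad B=\{b\},\quad C=\emptyset,
\]
where $\bar A=\{a,j\}$ and $\bar B=\{b\}$ are joined by an edge.

The known remedy is to marginalize to $\an{A\cup B\cup C}$ first, as in~\cite{Zhang,CHKSV}. We instead allow such edges, and show that they point to nodes whose values we are free to choose. In the example, $F=\{j\}$. We take $z_a=x_a$, $z_b=y_b$, and any $z_j\in P_j(x_a,y_b)$.

\section{Conclusion}
\label{sec:conc}
We proved the equivalence of factorization, local independence, and global independence for uncertainty variables from the definitions. The main implication needs only one fact about the edges on the boundary of a reachable set. This fact concerns the graph alone, and Appendix~\ref{app:prob} shows that it serves equally well for discrete random variables.

\appendix

\subsection{A Useful Result}
\label{app:lemma}
Fix disjoint sets $A,C\subset V$. Let $S$ be the set of all nodes that lie on open paths starting in $A$, and put
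\[
F=S\setminus\an{A\cup C}.
\]
An initial part of an open path is open, so every node of $S$ is the last node of some open path from $A$.

\begin{framed}
\begin{lemma}
\label{lem:boundary}
If an edge $p\to v$ with $p\notin C$ has exactly one end in $S$, then $v\in F$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Take an open path from $A$ to the end that is in $S$, and append the edge. The old nodes are all in $S$ and the new node is not, so the result is a path and is not open. It satisfies (a), because $p\notin C$. Hence (b) fails, and it can fail only at the old last node. That node is therefore converging, so it is $v$, and it lies outside $\an{C}$. Thus $v\in S\setminus\an{C}$ and $p\notin S$.

Suppose $v\in\an{A}$. Then there is a directed path $p\to v\to\cdots\to a$ with $a\in A$. It avoids $C$, because $p\notin C$ and $v\notin\an{C}$. Read backwards, it is an open path from $A$ to $p$, contrary to $p\notin S$. So $v\in F$.
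\end{IEEEproof}

\subsection{Proof of (1) implies (3) in Theorem~\ref{thm:main}}
\label{app:13}
Let $C$ d-separate $A$ and $B$, and take $S$ and $F$ as above. One-node paths are open, so $A\subset S\setminus F$. Also $B\cap S=\emptyset$ by d-separation, and $C\cap F=\emptyset$ by the definition of $F$.

Given $x,y\in U$ with $x_C=y_C$, define $z_1,\ldots,z_n$ in this order by
\[
z_i=\begin{cases}
x_i & \text{if } i\in S\setminus F,\\
y_i & \text{if } i\notin S,\\
\text{any element of } P_i(z_{\pa{i}}) & \text{if } i\in F.
\end{cases}
\]
The last choice is possible because $P_i$ is always definite. We have $z_A=x_A$, $z_B=y_B$, and $z_C=x_C=y_C$. By~\eqref{eq:exchange}, it remains to check that $z$ satisfies the constraints in~\eqref{eq:factor}.

For $i\in F$, the constraint holds by construction. For $i\notin F$, Lemma~\ref{lem:boundary} shows that a parent $p\notin C$ of $i$ is in $S$ if and only if $i$ is. There are two cases.
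\begin{itemize}
\item If $i\notin S$, every such $p$ is outside $S$. So $z$ agrees with $y$ on $\{i\}\cup\pa{i}$.
\item If $i\in S\setminus F$, every such $p$ is in $S$ and, like its child $i$, in $\an{A\cup C}$. So $p\in S\setminus F$, and $z$ agrees with $x$ on $\{i\}\cup\pa{i}$.
\end{itemize}
Both $x$ and $y$ satisfy the constraint at $i$, so $z$ does too. Hence $z\in U$. \hfill$\blacksquare$

\subsection{Proof of (2) implies (1) in Theorem~\ref{thm:main}}
\label{app:21}
Let $P_i$ equal $P_{\{i\}|\pa{i}}$ on $U_{\pa{i}}$, and give it the value $U_{\{i\}}$ elsewhere. These maps are always definite, and every element of $U$ satisfies the constraints in~\eqref{eq:factor}.

Conversely, let $w$ satisfy all these constraints. We show by induction on $i$ that some element of $U$ agrees with $w$ on $1{:}i$. For $i=0$, this says that $U\neq\emptyset$.

Suppose $y\in U$ agrees with $w$ on $1{:}(i-1)$. Then $w_{\pa{i}}=y_{\pa{i}}\in U_{\pa{i}}$, so the constraint $w_i\in P_i(w_{\pa{i}})$ supplies an $x\in U$ with $x_i=w_i$ and $x_{\pa{i}}=y_{\pa{i}}$. By (2) and~\eqref{eq:exchange}, some $z\in U$ has $z_i=w_i$ and agrees with $y$ on $\pa{i}\cup\NonDes{i}$. This set contains $1{:}(i-1)$, so $z$ agrees with $w$ on $1{:}i$. The case $i=n$ gives $w\in U$, which proves~\eqref{eq:factor}. \hfill$\blacksquare$

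\subsection{Random Variables}
\label{app:prob}
This remark is not needed for Theorem~\ref{thm:main}. Let finite-valued random variables $\bar X_V$ have joint mass function $\prod_i Q_i(x_i\mid x_{\pa{i}})$, where the $Q_i$ are conditional mass functions, and let $C$ d-separate $A$ and $B$.

The two cases in Appendix~\ref{app:13} show that no node outside $F$ has a parent in $F$. Summing out the variables of $F$, in decreasing order, therefore leaves
\[
\prod_{i\in S\setminus F}Q_i(x_i\mid x_{\pa{i}})\ \prod_{i\notin S}Q_i(x_i\mid x_{\pa{i}}).
\]
By the same two cases, the first product involves only the nodes in $(S\setminus F)\cup C$, and the second only those in $(V\setminus S)\cup C$. These sets meet in $C$ and contain $A$ and $B$, respectively. Hence $\bar X_A$ and $\bar X_B$ are independent given $\bar X_C$.

\begin{thebibliography}{15}

\bibitem{VP}
T.~Verma and J.~Pearl, ``Causal networks: Semantics and expressiveness,'' in {\em Proc. 4th Workshop on Uncertainty in Artificial Intelligence}, pp.~352--359, 1988. arXiv:1304.2379.

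\bibitem{TKM}
R.~Talak, S.~Karaman, and E.~Modiano, ``A theory of uncertainty variables for state estimation and inference,'' arXiv:1909.10673, 2019.

\bibitem{Fagin}
R.~Fagin, ``Multivalued dependencies and a new normal form for relational databases,'' {\em ACM Trans. Database Syst.}, vol.~2, no.~3, pp.~262--278, 1977.

\bibitem{Dawid}
A.~P. Dawid, ``Some variations on variation independence,'' in {\em Proc. 8th Int. Workshop on Artificial Intelligence and Statistics}, pp.~83--86, 2001.

\bibitem{Nair}
G.~N. Nair, ``A nonstochastic information theory for communication and state estimation,'' {\em IEEE Trans. Autom. Control}, vol.~58, no.~6, pp.~1497--1510, 2013.

\bibitem{LDLL}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer, ``Independence properties of directed Markov fields,'' {\em Networks}, vol.~20, pp.~491--505, 1990.

\bibitem{Darwiche}
A.~Darwiche, {\em Modeling and Reasoning with Bayesian Networks}. Cambridge University Press, 2009.

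\bibitem{FK}
T.~Fritz and A.~Klingler, ``The d-separation criterion in categorical probability,'' {\em J. Mach. Learn. Res.}, vol.~24, 2023. arXiv:2207.05740.

\bibitem{DCH}
M.~De~Lara, J.-P. Chancelier, and B.~Heymann, ``Topological conditional separation,'' arXiv:2108.03096, 2021.

\bibitem{DEEF}
R.~Di~Guardia, T.~Ehrhard, J.~Evrard, and C.~Faggian, ``Bayesian networks and proof-nets: The proof-theory of Bayesian inference,'' arXiv:2602.04045, 2026.

\bibitem{ZLBJC}
A.~Zhang, Q.~Luo, L.~Bielicke, E.~Jun, and A.~Chlipala, ``Causality and semantic separation,'' arXiv:2604.22041, 2026.

\bibitem{Zhang}
N.~L. Zhang, ``Probabilistic independence and graph separation,'' Lecture~3 of {\em COMP538: Introduction to Bayesian Networks}, Hong Kong University of Science and Technology, 2008.

\bibitem{CHKSV}
V.~Chernozhukov, C.~Hansen, N.~Kallus, M.~Spindler, and V.~Syrgkanis, {\em Applied Causal Inference Powered by ML and AI}. arXiv:2403.02467, 2024.

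\bibitem{GVP}
D.~Geiger, T.~Verma, and J.~Pearl, ``d-separation: From theorems to algorithms,'' in {\em Proc. 5th Workshop on Uncertainty in Artificial Intelligence}, pp.~118--125, 1989. arXiv:1304.1505.

\bibitem{Shachter}
R.~D. Shachter, ``Bayes-ball: The rational pastime (for determining irrelevance and requisite information in belief networks and influence diagrams),'' in {\em Proc. 14th Conf. on Uncertainty in Artificial Intelligence}, 1998. arXiv:1301.7412.

\end{thebibliography}

\end{document}
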